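# On the Least Noise-Sensitivity of Laplacian Reconstruction: A Near-Square-Root Bound for Every Connected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-Laplacian regularised reconstruction (GLR) can become more accurate when fewer vertices are observed. The known explanation suggests observing about $\sqrt N$ of the $N$ vertices. However, it depends on the condition number of the Laplacian and gives no sublinear bound on square grids or binary trees. We show that the condition number is unnecessary once the sample set may be chosen. Every connected weighted graph has a set of at most $\sqrt N$ vertices on which the sensitivity of GLR to white noise is at most $N^{o(1)}\sqrt{\kappa N}$, for all values of the regularisation parameter. Here $\kappa$ is half the mean degree times the mean effective resistance. In the unregularised limit, this is optimal up to the factor $N^{o(1)}$ on every graph with $\kappa=N^{o(1)}$, and on examples with $\kappa$ of any order up to $N$. Under bounds on the maximum degree and resistance, we control the bias as well. When their product is $N^{o(1)}$, weakly regularised GLR on a chosen subset recovers sufficiently smooth signals with vanishing relative error at every fixed signal-to-noise ratio, whereas full observation does not.

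## I. Introduction

Measurements on a network are usually noisy, and often only some vertices can be measured. A standard way to fill in the rest is to fit the observations while penalising variation along edges. This is GLR. As its parameter $\mu$ tends to zero it becomes harmonic interpolation [2].

Sripathmanathan, Dong and Bronstein [1] showed that the mean squared error (MSE) of GLR need not decrease with sample size. Their key estimate concerns the noise-sensitivity $\xi_2$. Every set $S$ of $m$ vertices satisfies
$$\xi_2(S)\le r\Big(\frac Nm+m-1\Big),\qquad r=\frac{(\lambda_2+\lambda_N)^2}{4\lambda_2\lambda_N},\tag{1}$$
where $\lambda_2$ and $\lambda_N$ are the extreme nonzero Laplacian eigenvalues. On dense Erdős–Rényi graphs $r\to1$, so for small $\mu$ about $\sqrt N$ samples pass far less noise than $N$ samples. On a square grid or a binary tree, $r$ has order $N$. This leaves open whether the square-root behaviour is a property of GLR or a consequence of expansion.

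Table I summarises the closest work. Benjamini and Yadin [3] bound the hitting distribution of an arbitrary set, again through the spectral gap. Calder, Slepčev and Thorpe [4] obtain rates for harmonic interpolation of clean labels on random geometric graphs. Aleksanyan and Shahgholian [5] construct lattice domains in which a given source sends bounded mass to each boundary point. Bounding $\xi_2$ requires us to control walks from all starting vertices together, including those enclosed by the sample set.

**Table I. Related results.**

| Reference | Graphs | Sample set | Quantity controlled |
|---|---|---|---|
| [1] | General, through $r$ | Arbitrary | Bias and noise-sensitivity |
| [3] | General, through the spectral gap | Arbitrary | Hitting distribution from stationarity |
| [4] | Random geometric | Random | Noiseless error |
| [5] | Lattices | Constructed | Hitting mass from one source |
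| This paper | General, through resistance | Constructed | Bias and noise-sensitivity |

This paper makes three contributions.

1. On every connected weighted graph, a suitable sample set replaces the factor $r$ in (1) by $N^{o(1)}\sqrt\kappa$, where $\kappa\le r$ (Theorem 1). At $\mu=0$ this dependence is optimal in the worst case, up to $N^{o(1)}$ (Proposition 1).
2. Under degree and resistance bounds, one sample set has both small noise-sensitivity and small bias on smooth signals (Theorem 2).
3. We obtain conditions, with no lower bound on the spectral gap, under which a subset beats full observation. These cover arbitrary bandwidth at low signal-to-noise ratio (Corollary 1), and smooth signals at every fixed ratio (Corollary 2).

## II. Background and Problem Formulation

### A. Graphs and graph signals

The graph is connected and undirected, with vertex set $\mathcal N$ of size $N\ge3$ and edge weights $c_{yz}\ge0$. Its combinatorial Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Their mean $\bar\lambda$ is the mean weighted degree. Write
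$$\mathcal E(g)=g^TLg=\sum_{\{y,z\}}c_{yz}(g(y)-g(z))^2 .$$
The effective resistance between $y$ and $z$ is the least constant $R$ such that $(g(y)-g(z))^2\le R\,\mathcal E(g)$ for all $g$. Define
$$\kappa=\frac{\operatorname{tr}L}{N}\cdot\frac{\operatorname{tr}L^\dagger}{N}.$$
The mean resistance over ordered pairs is $2\operatorname{tr}(L^\dagger)/N$. The Cauchy–Schwarz and Kantorovich inequalities give $4/9\le\kappa\le r$.

We use the full-band noise model of [1]. Let $U_k$ contain the first $k$ orthonormal eigenvectors of $L$. The signal $x$ has mean zero and covariance $U_kU_k^T$. The noise is independent of $x$, with mean zero and covariance $\sigma^2I$. The signal-to-noise ratio is $\mathrm{SNR}=k/(N\sigma^2)$.

### B. Reconstruction

Let $S$ be nonempty and let $\Pi_S$ be the coordinate projection onto $S$. For $\mu>0$, GLR applies the matrix
$$R_S=\big[(\Pi_S+\mu L)^{-1}\big]_{\mathcal N,S}$$
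to the observations. At $\mu=0$ we take its limit $H_S$. The column $h_s$ of $H_S$ equals $1$ at $s$, vanishes on the rest of $S$, and is harmonic off $S$. Thus $h_s(y)$ is the probability that a random walk from $y$ first meets $S$ at $s$. As in [1],
$$\mathrm{MSE}_S=\xi_1(S)+\sigma^2\xi_2(S),\qquad \xi_1(S)=\mathbb E\|x-R_Sx_S\|^2,\qquad \xi_2(S)=\|R_S\|_F^2 .$$

### C. Problem setting

The graph is known, and $S$ is chosen before any observation is made. We ask how small $\xi_2(S)$ can be, and when $\mathrm{MSE}_S<\mathrm{MSE}_{\mathcal N}$ for the same $\mu$. Throughout,
$$\Lambda=\exp\!\big(C_0\sqrt{\log N\,\log\log N}\big)=N^{o(1)},$$
where $C_0$ is a sufficiently large absolute constant.

## III. Main Theoretical Results

### A. Overview and proof approach

Since $\|R_S\|_F\le\|H_S\|_F$, it suffices to make the columns $h_s$ small. The construction has three parts.

1. **Reduction to one source.** We bound $\|h_s\|$ by the mass that $s$ receives from a single nonnegative source, assembled over several scales.
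2. **Cells.** We group a subset of the vertices into nested cells of small capacity. Selecting whole cells keeps the mass of that source small.
3. **Refinement.** We begin with weak absorption on a large set and pass to stronger absorption on smaller sets. A variational problem removes the cells that would receive too much mass. Random sampling then removes most of those that receive too little.

Each refinement loses a polylogarithmic factor, and the ratio between consecutive scales is lost only once. Balancing these losses gives $\Lambda$.

Several tools are borrowed. The variational problem is a cellwise version of the Alt–Caffarelli functional [6]; the lattice model in [5] is related. We also use Maz'ya's dyadic truncation [7], the IMS localisation formula [8], recursive splitting charged to the smaller side as in [9], and sampling in the manner of Spielman and Srivastava [10].

### B. Noise-sensitivity on general graphs

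**Theorem 1.** *For every connected weighted graph and every real $m\in[1,\sqrt N]$, there is a nonempty set $S$ with $|S|\le m$ such that*
$$\xi_2(S)\le\Lambda\sqrt\kappa\,\frac Nm\qquad\text{for all }\mu\ge0 .$$
*In particular, at most $\sqrt N$ samples suffice for $\xi_2(S)\le\Lambda\sqrt{\kappa N}$.*

*Proof sketch.* On at least half the vertices, the degrees and mutual resistances are at most a constant times their means. Apply Theorem 2 to those vertices. See Appendix E. ∎

**Proposition 1.** *Let $\mu=0$.*

*(a) On every graph, $\xi_2(S)\ge N/|S|+|S|-1$.*

*(b) Take $b\ge3$ layers of $a\le b$ vertices, and join consecutive layers completely with unit weights. Then $\kappa\asymp b/a$, and every nonempty $S$ has $\xi_2(S)\ge b/16\ge c\sqrt{\kappa N}$ for an absolute $c>0$.*

*Proof.* See Appendix F. ∎

Consequently, on every graph sequence with $\kappa=N^{o(1)}$, harmonic interpolation satisfies
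$$\min_S\xi_2(S)=N^{1/2+o(1)},$$
and every minimiser has $N^{1/2+o(1)}$ vertices.

### C. Bias and noise-sensitivity together

**Theorem 2.** *Let $\mathcal C$ be a set of at least $N/2$ vertices whose degrees are at most $d$ and whose pairwise effective resistances are at most $\rho/d$, where $1\le\rho\le N$. For every real $m\in[1,N]$ there is a nonempty $S\subseteq\mathcal C$ with $|S|\le m$ such that, for all $\mu\ge0$ and all $x\in\mathbb R^N$,*
$$\xi_2(S)\le\Lambda\sqrt\rho\,\Big(\frac Nm+m\Big),\tag{2}$$
$$\sum_{y\in\mathcal C}(x-R_Sx_S)(y)^2\le\Lambda\rho\Big(\frac Nm\Big)^2\Big(\frac1d+\mu\Big)\mathcal E(x).\tag{3}$$

*Proof sketch.* The construction in Section III-A gives (2), together with a Poincaré inequality on an $N^{-o(1)}$ fraction of $\mathcal C$. Repeat it on the remaining vertices and take the union of the sample sets. See Appendices A–D. ∎

The left side of (2) counts noise at all vertices, including those outside $\mathcal C$.

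### D. Comparison with full observation

**Corollary 1.** *For every connected weighted graph and every bandwidth $k$, there is a nonempty set $S$ with $|S|\le\sqrt N$ such that $\mathrm{MSE}_S<\mathrm{MSE}_{\mathcal N}$ whenever*
$$(1+\mu\bar\lambda)^2\le\frac{1}{2\Lambda}\sqrt{\frac N\kappa}\qquad\text{and}\qquad \mathrm{SNR}<\frac1{24(1+\mu\bar\lambda)^2}.$$

The first condition holds for large $N$ if $\mu\bar\lambda$ is bounded and $\kappa\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

**Corollary 2.** *Consider graphs with $N\to\infty$ whose maximum degree $d$ times their maximum effective resistance is $N^{o(1)}$. Fix $\delta\in(0,1]$ and any $\mathrm{SNR}>0$. If $\lambda_k\le dN^{-\delta}$ and $0\le\mu\le1/d$, there are sets with $|S|\le N^{1-\delta/3}$ for which*
$$\frac{\mathrm{MSE}_S}{k}\le N^{-\delta/3+o(1)},\qquad\text{whereas}\qquad \frac{\mathrm{MSE}_{\mathcal N}}k\ge\frac1{4\,\mathrm{SNR}} .$$

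*Proofs.* See Appendix E. ∎

Since $\mathbb E\|x\|^2=k$, the subset in Corollary 2 recovers the signal with vanishing relative error. This includes $\mu=0$, where the noisy observations are fitted exactly.

## IV. Examples

### A. Graph families

The sharper form of (1) in [1, Lemma 1] is never below $2\sqrt{rN}-1$. Table II compares this quantity with Theorem 1. The grid resistances come from [12].

**Table II. Orders of magnitude.**

| Graph | $\sqrt{rN}$ | $\kappa$ | Theorem 1 |
|---|---|---|---|
| Dense Erdős–Rényi | $N^{1/2}$ | $O(1)$ | $N^{1/2+o(1)}$ |
| Grid of fixed dimension $D\ge3$ | $N^{1/2+1/D}$ | $O(1)$ | $N^{1/2+o(1)}$ |
| Square grid | $N$ | $O(\log N)$ | $N^{1/2+o(1)}$ |
| Complete binary tree | $N$ | $O(\log N)$ | $N^{1/2+o(1)}$ |

In an unweighted graph, resistance is at most distance. The last column therefore applies whenever the mean degree and mean distance are $N^{o(1)}$. Corollary 2 applies to grids of fixed dimension $D\ge2$ with $k\le N^{1-\varepsilon}$, since there $\lambda_k=O((k/N)^{2/D})$.

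### B. Why the set must be chosen

Take a tree whose root has $b$ children, each with $b$ leaves, and let $\mu=0$. Then $N\asymp b^2$ and $\kappa=O(1)$.

Suppose we sample one leaf per branch. A walk from any leaf first meets its own branch's sample with probability at least $1/2$, so $\xi_2\ge b^2/4$.

Suppose instead that $b$ is a square and we sample $\sqrt b$ leaves in each of $\sqrt b$ branches. The unsampled rows of $H_S$ have squared norm at most $b^{-1/2}$ in these branches and exactly $b^{-1}$ elsewhere. Hence $\xi_2=O(b)$.

Both sets have $b$ vertices. No bound like Theorem 1 can therefore hold for every set of a given size.

## V. Discussion

The square-root behaviour found in [1] does not require expansion. For chosen sample sets it holds, up to $N^{o(1)}$, whenever $\kappa=N^{o(1)}$. Section IV-B shows that this may require clustering the samples, since spreading them evenly can be polynomially worse.

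The results have limits. We prove existence and do not analyse running time. The lower bounds concern $\mu=0$, and we do not claim that (3) is sharp. As in [1], the two sample sets are compared at a common $\mu$, so we make no claim against full observation with $\mu$ tuned to the noise. Whether $\Lambda$ can be replaced by a constant remains open.

## Appendix A. Preliminaries and Notation

In Appendices A–D we assume the hypotheses of Theorem 2. Replacing $(L,\mu)$ by $(L/d,d\mu)$ does not change $R_S$, so we take $d=1$.

The letter $C$ denotes absolute constants. Set
$$\ell=\lceil\log_2N\rceil,\qquad K=\exp\sqrt{\log N\log\log N},\qquad J=\lceil2\log N/\log K\rceil .$$
We write $X\lesssim Y$ for $X\le(K\ell^J)^CY$. Such factors are absorbed into $\Lambda$.

Products and inequalities of vectors are entrywise, and $e_y$ is a coordinate vector. For $p\ge0$, put $p(B)=\sum_{y\in B}p(y)$ and $|p|=p(\mathcal N)$. In matrix expressions a vector stands for its diagonal matrix, and $\preceq$ is the Loewner order.

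For nonzero $q\ge0$ let $G_q=(L+q)^{-1}$. This matrix is symmetric, its entries are positive and decrease with $q$, and
$$G_qq=\mathbf 1,\qquad G_q(z,y)\le G_q(y,y).$$
Suppose $p\ge0$ is nonzero and supported on $\mathcal C$. Averaging $g(y)^2\le2g(z)^2+2\rho\,\mathcal E(g)$ over $z$ with weights $p$ gives
$$g(y)^2\le2\max\{\rho,1/|p|\}\;g^T(L+p)g\qquad(y\in\mathcal C).\tag{4}$$

**Lemma 1.** *(a) $R_S$ is nonnegative with unit row sums, and $\|R_S\|_F\le\|H_S\|_F$.*

*(b) $\|H_{S\cup S'}\|_F^2\le\|H_S\|_F^2+\|H_{S'}\|_F^2$.*

*(c) The error $g=x-R_Sx_S$ satisfies $g^T(L+\Pi_S)g\le(1+\mu)\mathcal E(x)$.*

*Proof.* (a) The first claim follows from the properties of $G_q$ with $q=\mathbf 1_S/\mu$. The reconstruction is harmonic off $S$, so minimising the GLR objective over its values on $S$ gives $R_S=H_S(I+\mu H_S^TLH_S)^{-1}$. The last factor is a contraction.

(b) Enlarging the sample set decreases each existing $h_s$.

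(c) We have $(\Pi_S+\mu L)g=\mu Lx$, so $\|g_S\|^2+\mu\mathcal E(g)\le\mu\sqrt{\mathcal E(g)\mathcal E(x)}$. Hence $\mathcal E(g)\le\mathcal E(x)$ and $\|g_S\|^2\le\mu\mathcal E(x)$. The case $\mu=0$ follows by continuity. ∎

The next lemma turns a quadratic-form comparison into a pointwise one.

**Lemma 2.** *Let $p,q\ge0$ be nonzero, with $p$ supported on $\mathcal C$ and $|p|\le N$. Suppose $p\preceq\beta(L+q)$ with $\beta\ge1$. Then on $\mathcal C$, for every $F\ge0$,*
$$G_qp\le C\ell\beta,\qquad G_qF\le G_pF+C\ell\beta\max_{\operatorname{supp}p}G_pF .$$

*Proof.* For the first claim, divide $p$ by $\beta$ to assume $\beta=1$. The matrix $M=G_{p+q}\operatorname{diag}(p)$ is nonnegative, and $M\mathbf 1\le\mathbf 1$. In the inner product defined by $L+p+q$, it is self-adjoint with norm at most $1/2$. The squared norm of $M\mathbf 1$ in this inner product is $\langle p,M\mathbf 1\rangle\le|p|$. By (4) and $\rho|p|\le N^2$,
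$$(M^i\mathbf 1)(y)\le\min\{1,2^{2-i}N\}\qquad(y\in\mathcal C,\ i\ge1).$$
Summing $G_qp=\sum_{i\ge1}M^i\mathbf 1$ proves the first claim. The second follows from $G_qF=G_{p+q}F+G_q(p\,G_{p+q}F)$ and $G_{p+q}F\le G_pF$. ∎

We use the matrix Chernoff bound in the following form [11, Theorem 1.1]. If $X_i$ are independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le\varepsilon$ and $\sum_i\mathbb EX_i=I$, then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le\tfrac12\Big)\le Ne^{-1/(8\varepsilon)}.\tag{5}$$

## Appendix B. The Refinement Step

Write $\operatorname{osc}_Bg=\max_Bg-\min_Bg$. A partition of a subset of $\mathcal C$ into *cells* is **$t$-fine** if
$$\sum_B|B|(\operatorname{osc}_Bg)^2\le t^2\mathcal E(g)\qquad\text{for all }g .$$
Mass can be moved within such cells at constant cost. Indeed, $\max_Bg^2\le2\min_Bg^2+2(\operatorname{osc}_Bg)^2$. So for $p,p'\ge0$ supported on the cells,
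$$p(B)\le\min\{p'(B),|B|/t^2\}\ \text{ for all }B\quad\Longrightarrow\quad p\preceq2(L+p').\tag{6}$$

Put $G_{A,t}=(L+t^{-2}\Pi_A)^{-1}$.

**Lemma 3.** *Let $t\ge t'\ge1$, and let the nonempty set $A\subseteq\mathcal C$ have a $t'$-fine partition. Let $f\ge0$ satisfy $G_{A,t}f\le bt$ on $A$, where $b>0$. Then there is a nonempty union of cells $A'$ such that*
$$G_{A',t'}f\le C\ell^2bt'\ \text{ on }A',\qquad t^{-2}\Pi_A\preceq C\ell^2(L+t'^{-2}\Pi_{A'}).\tag{7}$$
*We may also require either one of the following.*

- *(Keep) $|A'|\ge|A|/2$.*
- *(Thin) $|A'|\le C\ell\,(|A|t'/t+V)$, provided every cell has size at most $V\le t'^2/\rho$.*

*Proof.* Scale $f$ so that $b=1$. Set
$$a=t^{-2}\mathbf 1_A,\qquad F=f+t^{-1}\mathbf 1_A,\qquad u=G_aF .$$
Then $u\le2t$ on $A$, and $|F|=\langle a,u\rangle\le2|A|/t$.

**Step 1: a variational problem.** Let $\Phi_0(g)=g^T(L+a)g-2\langle F,g\rangle$. Its minimiser is $u$, and $\Phi_0(g_+)\le\Phi_0(g)$. Let $w$ minimise the continuous coercive function
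$$\Phi(g)=\Phi_0(g)+\sum_B|B|\min\Big\{t'^{-2}\max_Bg^2,\ 400\Big\}.$$
Call $B$ *active* if $\max_B|w|\le20t'$, and let $A^+$ be the union of the active cells.

In each minimum, fix the first entry for active cells and the second for inactive cells. This gives a convex function that is at least $\Phi$ and agrees with it at $w$. Hence $w$ minimises it too. Its subgradient condition is
$$(L+a+q)w=F,$$
for some $q\ge0$ supported on $A^+$ with $q(B)=|B|/t'^2$ on every active cell. In particular, $0\le w\le u$.

The function $(u-2t)_+$ vanishes on $A$. Therefore
$$\Phi_0(u)+400|A\setminus A^+|\le\Phi(w)\le\Phi_0(u-2t\mathbf 1)=\Phi_0(u)+4|A|,$$
so $|A^+|\ge|A|/2$.

**Step 2: comparison of $a$ and $q$.** We show that
$$a\preceq C(L+q).\tag{8}$$
Let $0\le\zeta\le1$, and let $X$ be the union of the inactive cells on which $\zeta\equiv1$. Replacing $w$ by $(w-2t\zeta)_+$ increases no cell term, and it sets the terms of $X$ to zero. Also,
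$$\Phi_0(w-2t\zeta)-\Phi_0(w)=4t^2\zeta^T(L+a)\zeta+4t\langle qw,\zeta\rangle .$$
On the support of $q$ we have $w\le20t'\le20t$. Minimality of $w$ thus gives
$$100\,t^{-2}|X|\le\zeta^T(L+a)\zeta+20\langle q,\zeta\rangle .\tag{9}$$

Given $g$, put $\zeta_i=\min\{1,(2^{-i}|g|-1)_+\}$ for $i\in\mathbb Z$. These truncations satisfy
$$\sum_i4^i\mathcal E(\zeta_i)\le\mathcal E(g),\qquad\sum_i4^i\zeta_i\le\tfrac43g^2,\qquad\sum_{i:\ \zeta_i\equiv1\text{ on }B}4^i\ge\tfrac1{16}\min_Bg^2 .$$
Let $Z=t^{-2}\sum_{B\text{ inactive}}|B|\min_Bg^2$. Multiplying (9) for $\zeta_i$ by $4^i$ and summing gives
$$\tfrac{25}4Z\le\mathcal E(g)+\tfrac43\langle a,g^2\rangle+\tfrac{80}3\langle q,g^2\rangle .$$
Fineness gives $\langle a,g^2\rangle\le2Z+2\langle q,g^2\rangle+2\mathcal E(g)$. After substituting the bound on $Z$, the coefficient of $\langle a,g^2\rangle$ on the right is $32/75<1$. This proves (8).

**Step 3: removing $a$.** Let $v=G_qF$. By (8) and Lemma 2, $v\le C\ell t$ on $A$. Hence $av\le C\ell F$, and
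$$v=w+G_{a+q}(av)\le C\ell\,w .$$
In particular, $v\le C\ell t'$ on $A^+$.

**Step 4: reducing the absorption.** Put $\tilde v=v+t'\mathbf 1$ and $p=qv/\tilde v$. Then
$$G_pF=\tilde v,\qquad p\le q,\qquad |p|\le\frac{\langle q,v\rangle}{t'}=\frac{|F|}{t'}\le\frac{2|A|}{tt'} .$$
It suffices to find a nonempty union $A'$ of active cells, of the required size, with
$$p\preceq C(L+t'^{-2}\Pi_{A'}).\tag{10}$$
Indeed, Lemma 2 then bounds $G_{A',t'}F$ by $C\ell^2t'$ on $A'$ and by $C\ell^2t$ on $A$. The first bound gives the first part of (7). The second shows that the nonnegative symmetric matrix $[G_{A',t'}]_{A,A}$ has row sums at most $C\ell^2t^2$. Its norm has the same bound, which is the second part of (7).

For (Keep), take $A'=A^+$ and use (6).

**Step 5: thinning.** Choose a vertex $y_B$ in each active cell. Put $\hat p_B=p(B)$, except that on one largest active cell put $\hat p_B=|B|/t'^2$. Let $\hat p=\sum_B\hat p_Be_{y_B}$. By (6), $p\preceq2(L+\hat p)$. By (4), every active cell satisfies
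$$G_{\hat p}(y_B,y_B)\le2\max\{\rho,1/|\hat p|\}\le2t'^2/|B| .$$

Retain the active cells independently, with probabilities
$$\pi_B=\min\{1,\ 32\ell t'^2\hat p_B/|B|\}.$$
Let $A'$ be their union, which always contains the distinguished cell. Put $p'=\sum_{B\subseteq A'}(\hat p_B/\pi_B)e_{y_B}$.

After conjugation by $G_{\hat p}^{1/2}$, the matrix $L+p'$ has mean $I$, and each term with $\pi_B<1$ has norm at most $1/(16\ell)$. Split the deterministic part into pieces that are equally small. By (5), with probability at least $3/4$,
$$L+\hat p\preceq2(L+p').$$
Since $p'(B)\le|B|/t'^2$, (6) gives $p'\preceq2(L+t'^{-2}\Pi_{A'})$. So (10) holds on this event.

Finally, $\mathbb E|A'|\le V+32\ell t'^2|p|\le V+64\ell|A|t'/t$. By Markov's inequality, some outcome satisfies both (10) and the size bound. ∎

## Appendix C. Constructing the Cells

Put $\theta_j=\rho\sqrt N\,K^{-j}$ for $0\le j\le J$, so that $\theta_J\le1$. Define
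$$\operatorname{cap}_q(B)=\min\{g^T(L+q)g:\ g=1\text{ on }B\}.$$

**Lemma 4.** *Let $D_0\subseteq\mathcal C$ have $n\ge1$ vertices. There exist*

- *sets $D_0\supseteq D_1\supseteq\dots\supseteq D_J\supseteq D^*$ with $|D^*|\gtrsim n$,*
- *vectors $q_j=\alpha_j\mathbf 1_{D_{j-1}}$ with $\alpha_j>0$,*
- *numbers $V_1\ge\dots\ge V_J\ge1$, and*
- *partitions $\mathcal P_1,\dots,\mathcal P_J$ of $D^*$, each refining the previous one,*

*such that for $1\le j\le J$:*

*(a) $\|G_{q_j}e_y\|\le\theta_j$ for all $y\in D_j$.*

*(b) Cells of $\mathcal P_j$ have size at most $V_j$, and $\sum_{B\in\mathcal P_j}(\operatorname{osc}_Bg)^2\le180\ell^4\rho\,\mathcal E(g)$ for all $g$.*

*(c) Every $B\in\mathcal P_j$ has $\operatorname{cap}_{q_j}(B)\le\beta_j|B|$, where $0<\beta_j\lesssim\sqrt{N/n}\,/(\theta_j\sqrt{V_j})$.*

*Proof.* We equip each partition with *cut-offs*. These are functions $\chi_B\ge0$ on $\mathcal N$ with $\chi_B=1$ on $B$ and $\sum_B\chi_B^2\le1$. Their *cost* is $\sum_B\mathcal E(\chi_B)$. Write
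$$\mathcal E_\chi(g)=\sum_{\{y,z\}}c_{yz}\chi(y)\chi(z)(g(y)-g(z))^2 .$$
Cauchy–Schwarz gives $\sum_B\mathcal E_{\chi_B}\le\mathcal E$. Expanding the squares gives the localisation inequality
$$\mathcal E\big(\chi\sin\tfrac{\pi\zeta}2\big)+\mathcal E\big(\chi\cos\tfrac{\pi\zeta}2\big)\le\mathcal E(\chi)+\tfrac{\pi^2}4\mathcal E_\chi(\zeta).\tag{11}$$

At level $0$ take the single cell $D_0$, with cut-off $\mathbf 1$ and $V_0=n$. Steps 1–4 construct level $j$. Abbreviate $D=D_{j-1}$ and $\theta=\theta_j$.

**Step 1: choosing $\alpha_j$.** For $y\in D$, the entries of $G_{\alpha\mathbf 1_D}e_y$ are at most $1/\alpha$, and those in $D$ sum to $1/\alpha$. Hence
$$N^{-1/2}\le\alpha\|G_{\alpha\mathbf 1_D}e_y\|\le N^{1/2}.$$
The least $\alpha\in2^{\mathbb Z}$ with $\|G_{\alpha\mathbf 1_D}e_y\|\le\theta$ therefore takes at most $C\ell$ values as $y$ varies. Let $\alpha_j$ be the most common value, taken on the set $D'$. Then $|D'|\ge|D|/(C\ell)$, and (a) holds on $D'$. Moreover, $G=G_{q_j/2}$ satisfies $\|Ge_y\|>\theta$ on $D'$.

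**Step 2: extracting cells.** Start with $W=D'$ and repeat the following while $|W|\ge|D'|/2$.

By averaging, some $z\in\mathcal N$ satisfies $\sum_{y\in W}G(z,y)^2\ge\theta^2|W|/N$. Sort these entries in decreasing order. Since $\sum_{i\le N}1/i\le C\ell$, there is an $n_0\ge1$ whose entry $\gamma$ satisfies
$$\frac1\gamma\le\eta\sqrt{n_0},\qquad\text{where }\eta=\frac{C\ell}\theta\sqrt{\frac N{|D|}} .$$
Let $g=\min\{1,Ge_z/\gamma\}$. Comparing edge by edge and vertex by vertex gives
$$g^T(L+q_j/2)g\le g^T(L+q_j/2)Ge_z/\gamma\le1/\gamma .$$

Put $W_i=\{y\in W:g(y)\ge i/\ell\}$. We have $|W_\ell|\ge n_0$ and $|W_0|\le2^\ell$, so some $i\in[1,\ell]$ has $|W_{i-1}|\le2|W_i|$. Record the cell $B=W_i$ and the function $\zeta=\min\{1,(\ell g-i+1)_+\}$, and remove $W_{i-1}$ from $W$. Then $\zeta=1$ on $B$, $\zeta=0$ on all later cells, and
$$\mathcal E(\zeta)+\alpha_j|B|\le2\ell^2\eta\sqrt{|B|}.\tag{12}$$

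The recorded cells cover at least $|D'|/4$ vertices. Keep only the dyadic size class that covers the most. Its cells $B_1,B_2,\dots$, in order of extraction, have sizes in $[V/2,V]$ for some $V\ge1$. They cover at least $|D|/(C\ell^2)$ vertices. Give them the cut-offs
$$\chi_{B_i}=\sin\tfrac{\pi\zeta_i}2\prod_{i'<i}\cos\tfrac{\pi\zeta_{i'}}2 .$$
There are at most $2|D|/V$ cells. By (12) and repeated use of (11),
$$\text{cost}+\alpha_j|D|\le\frac{C\ell^2\eta|D|}{\sqrt V}\le\frac{C\ell^3\sqrt{nN}}{\theta\sqrt V}.\tag{13}$$

**Step 3: nesting.** Take the nonempty intersections of these cells with those of level $j-1$, and multiply the corresponding cut-offs. The new cost is at most twice the sum of the two costs. The cells have size at most $V_j=\min\{V,V_{j-1}\}$.

**Step 4: controlling oscillation.** Let $M=3\ell^2$. Suppose some cell $B$ and some $g$ satisfy
$$(\operatorname{osc}_Bg)^2>20M^2\rho\,\mathcal E_{\chi_B}(g).$$
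After an affine change of $g$, its oscillation on $B$ is $2$, zero is a median on $B$, and $\max_Bg\ge1$.

Put $B^{(i)}=\{y\in B:g(y)\ge i/M\}$. Then $|B^{(M)}|\ge1$ and $|B^{(1)}|\le|B|/2$. Since $(1+\frac1{2\ell})^{M-1}\ge N$, some $i\in[2,M]$ has
$$|B^{(i-1)}|\le\big(1+\tfrac1{2\ell}\big)|B^{(i)}| .$$
Replace $B$ by the two nonempty cells $B^{(i)}$ and $B\setminus B^{(i-1)}$, and discard its other vertices. Split $\chi_B$ as in (11), with $\zeta=\min\{1,(Mg-i+1)_+\}$. The cost increases by at most $\pi^2/(20\rho)<1/(2\rho)$.

Repeat until no split is possible. Summing over the cells then gives the inequality in (b). Let $D_j$ be the remaining set and $E_j$ the final cost.

Charge the discarded vertices to $B^{(i)}$. A vertex pays at most $1/(2\ell)$ each time, and its cell at least halves. So at most half the vertices are discarded, and $|D_j|\ge|D|/(C\ell^2)$.

If any split occurred, each final cut-off takes both values $0$ and $1$ on $\mathcal C$, so it has energy at least $1/\rho$. There were therefore at most $\rho E_j$ splits, and they added at most $E_j/2$ to the cost. With (13), this gives
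$$E_j\le4E_{j-1}+\frac{C\ell^3\sqrt{nN}}{\theta_j\sqrt{V_j}} .$$

**Step 5: pruning.** We now have $|D_J|\gtrsim n$. For a cell $B$ of level $j$, put $\omega_B=\chi_B^T(L+q_j)\chi_B$. This bounds the capacity of every subset of $B$. Since $\theta_j\sqrt{V_j}$ decreases with $j$, the recurrence and (13) give
$$\sum_{B\text{ of level }j}\omega_B\le E_j+\alpha_j|D_{j-1}|\lesssim\frac{\sqrt{nN}}{\theta_j\sqrt{V_j}} .$$
Let $\beta_j$ be $2J/|D_J|$ times this sum.

Start with $D^*=D_J$. Whenever a cell of some level $j$ has $0<|B\cap D^*|<\omega_B/\beta_j$, delete its vertices from $D^*$. Each cell is deleted at most once, so at most $|D_J|/2$ vertices are lost. The partitions restricted to $D^*$ satisfy (b) and (c). ∎

## Appendix D. Proof of Theorem 2

Fix the objects of Lemma 4.

### A. Bounding a column of $H_S$

For nonempty $A$, let $\varphi_j^A$ equal $1$ on $A$ and solve $(L+q_j)\varphi_j^A=0$ elsewhere. The equilibrium measure $\nu_j^A=(L+q_j)\varphi_j^A$ is nonnegative, supported on $A$, and has mass $\operatorname{cap}_{q_j}(A)$.

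If $B\subseteq A$, the maximum principle gives $\varphi_j^A\ge\varphi_j^B$, with equality on $B$. Hence $\nu_j^A\le\nu_j^B$ on $B$, and
$$\nu_j^A(B)\le\operatorname{cap}_{q_j}(B).\tag{14}$$

**Lemma 5.** *Suppose $\emptyset\ne S\subseteq A_j\subseteq D^*$ for $1\le j\le J$. Then every $s\in S$ satisfies*
$$\|h_s\|\le1+2\sum_{j=1}^J\theta_{j-1}\langle\nu_j^{A_j},h_s\rangle .$$

*Proof.* Put $q_0=0$. Let $h^j$ agree with $e_s$ on $S$ and solve $(L+q_j)h^j=0$ elsewhere. Then $0\le h^j\le h^0=h_s$. Let $\Gamma_j$ be the inverse of $[L+q_j]_{S^c,S^c}$, extended by zero. We have
$$h^{j-1}-h^j=\Gamma_{j-1}\big((q_j-q_{j-1})h^j\big)\le\Gamma_{j-1}(q_jh^j).$$

For $y\in D_{j-1}=\operatorname{supp}q_j$, we claim $\|\Gamma_{j-1}e_y\|\le\theta_{j-1}$. If $j\ge2$, this follows from $0\le\Gamma_{j-1}\le G_{q_{j-1}}$ and Lemma 4(a). If $j=1$, every entry of $\Gamma_0e_y$ is at most the resistance from $y$ to $S$, hence at most $\rho$. It follows that
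$$\|h^{j-1}\|\le\|h^j\|+\theta_{j-1}\langle q_j,h^j\rangle .$$

At the last level, the maximum principle gives $h^J\le G_{q_J}e_s/G_{q_J}(s,s)$. Also $G_{q_J}(s,s)\ge1/(1+\alpha_J)$, because $s$ has degree at most $1$. Since $\alpha_J\le\langle q_J,h^J\rangle$,
$$\|h^J\|\le(1+\alpha_J)\theta_J\le1+\theta_J\langle q_J,h^J\rangle .$$

Finally, $q_j-\nu_j^{A_j}=(L+q_j)(\mathbf 1-\varphi_j^{A_j})$. The function $\mathbf 1-\varphi_j^{A_j}$ vanishes on $S$, which supports $(L+q_j)h^j$. Therefore
$$\langle q_j,h^j\rangle=\langle\nu_j^{A_j},h^j\rangle\le\langle\nu_j^{A_j},h_s\rangle .$$
Summing over $j$ proves the lemma. ∎

### B. One round of the construction

**Proposition 2.** *Let $D_0\subseteq\mathcal C$ have $n\ge1$ vertices, and let $T\ge\sqrt\rho$. There are nonempty sets $S\subseteq A^\circ\subseteq D_0$ with*
$$|A^\circ|\gtrsim n,\qquad|S|\lesssim1+\frac{n\sqrt\rho}T,\qquad\|H_S\|_F^2\lesssim\frac{\rho N}T+\frac{NT}n,$$
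*and $\sum_{y\in A^\circ}g(y)^2\lesssim T^2g^T(L+\Pi_S)g$ for all $g$.*

*Proof.* Put
$$\bar\rho=180\ell^4\rho+T^2/n,\qquad t_j=\sqrt{\bar\rho V_j}.$$
List the scales $t_1,\dots,t_J$, insert $T$ so that the list remains nonincreasing, and append $\sqrt\rho$ and $1$.

Associate $\mathcal P_j$ with $t_j$, and singletons with the last two scales. Associate with $T$ the partition of the scale that follows it. Each partition refines the previous one and is $t$-fine at its scale $t$. Except at the last scale, its cells have size at most $t^2/\rho$.

Begin at the first scale with $A=D^*$ and $f=0$. Pass to each subsequent scale by Lemma 3, using

- (Keep) up to and including $T$,
- (Thin) after $T$, up to and including $\sqrt\rho$,
- (Keep) for the last step.

Let $A^\circ$, $A_j$ and $S$ be the sets at scales $T$, $t_j$ and $1$. On reaching $t_j$, add to $f$ the source
$$f_j=\frac{\nu_j^{A_j}}{\beta_jt_j}.$$

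*The potential stays bounded.* By (14) and Lemma 4(c), the vector $f_j/t_j$ has mass at most $|B|/t_j^2$ on each cell $B\subseteq A_j$. So (6) and Lemma 2 give $G_{A_j,t_j}f_j\le C\ell t_j$ on $A_j$. Each step therefore multiplies the constant $b$ of Lemma 3 by $C\ell^2$, and each new source adds $C\ell$ to it. There are $J+2$ steps, so finally
$$u:=(L+\Pi_S)^{-1}f\lesssim1\quad\text{on }S.\tag{15}$$

*The sets have the stated sizes.* The (Keep) steps give $|A^\circ|\gtrsim n$. Up to scale $T$ we have $|A|/t\le n/T$. For $t_j$ after $T$,
$$V_j/t_j=t_j/\bar\rho\le n/T .$$
Induction using (Thin) thus gives $|A_j|/t_j\lesssim n/T$ for every $j$. The step to $\sqrt\rho$ gives the bound on $|S|$. Moreover,
$$|f|\le\sum_j|A_j|/t_j\lesssim n/T.\tag{16}$$
Chaining the second part of (7) from $T$ to $1$ proves the inequality on $A^\circ$.

*The noise-sensitivity is small.* Put $\phi_s=\langle f,h_s\rangle\ge0$, so that $\sum_s\phi_s=|f|$. The vector $Lh_s$ is supported on $S$, is nonpositive away from $s$, and is at most $1$ at $s$. By (15),
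$$\phi_s=u(s)+\langle u,Lh_s\rangle\le2u(s)\lesssim1 .$$
With (16), this gives $\sum_s\phi_s^2\lesssim n/T$.

Lemma 4(c) and $\theta_{j-1}=K\theta_j$ give $\theta_{j-1}\beta_jt_j\lesssim\sqrt{\bar\rho N/n}$. By Lemma 5,
$$\|h_s\|\lesssim1+\sqrt{\bar\rho N/n}\;\phi_s .$$
Squaring and summing,
$$\|H_S\|_F^2\lesssim|S|+\frac{\bar\rho N}T\lesssim\frac{\rho N}T+\frac{NT}n .\qquad∎$$

### C. Covering $\mathcal C$

Set $T=\sqrt\rho\,N/m$. Apply Proposition 2 to $\mathcal C$ and remove $A^\circ$. Repeat on the remaining set while it has more than $(N/m)^2$ vertices. Each round removes a fraction $\gtrsim1$, so the number of rounds is $\lesssim1$.

A round with $n$ remaining vertices yields $\lesssim m$ samples and a squared Frobenius norm
$$\lesssim\sqrt\rho\,\Big(m+\frac{N^2}{mn}\Big).$$
The last fraction is at most $2N/m$ in the first round and at most $m$ afterwards. Let $S$ be the union of the sample sets. Lemma 1(a) and (b) give (2).

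At most $T^2/\rho$ vertices remain at the end. By (4) with $p=\mathbf 1_S$, the sum of $g^2$ over them is at most $2T^2g^T(L+\Pi_S)g$. Adding the inequalities from all rounds gives
$$\sum_{y\in\mathcal C}g(y)^2\lesssim T^2g^T(L+\Pi_S)g .$$
Lemma 1(c) now gives (3).

So far $|S|\le\Lambda_0m$ for some $1\le\Lambda_0\lesssim1$. If $m\ge\Lambda_0$, run the argument with $m/\Lambda_0$ and enlarge $\Lambda$. If $m<\Lambda_0$, take a single vertex of $\mathcal C$. Then $\xi_2=N$, and (3) follows from (4) and Lemma 1(c). ∎

## Appendix E. Proofs of Theorem 1 and the Corollaries

*Theorem 1.* Fix any $k$. Let $\mathcal C$ consist of the vertices $y$ with
$$L_{yy}\le6\bar\lambda,\qquad L^\dagger_{yy}\le\frac{6\operatorname{tr}L^\dagger}N,\qquad(U_kU_k^T)_{yy}\le\frac{6k}N .$$
Markov's inequality gives $|\mathcal C|\ge N/2$. The resistance between $y$ and $z$ is at most $2L^\dagger_{yy}+2L^\dagger_{zz}$. We may therefore take $d=6\bar\lambda$ and $\rho=144\kappa$.

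If $\rho\le N$, apply (2) and use $m\le N/m$. Otherwise a single vertex of $\mathcal C$ suffices, since it has $\xi_2=N\le12\sqrt{\kappa N}$. ∎

*Corollary 1.* Take the set just constructed, with $m=\sqrt N$. Each row of $R_S[U_k]_{S,\cdot}$ is a convex combination of rows of squared norm at most $6k/N$. Hence
$$\xi_1(S)\le(\sqrt k+\sqrt{6k})^2<12k .$$
As in [1], Jensen's inequality gives
$$\xi_2(\mathcal N)=\sum_i(1+\mu\lambda_i)^{-2}\ge\frac N{(1+\mu\bar\lambda)^2}.\tag{17}$$
The first hypothesis makes $\xi_2(S)$ at most half the right side. Therefore
$$\mathrm{MSE}_{\mathcal N}-\mathrm{MSE}_S\ge\frac k{2\,\mathrm{SNR}\,(1+\mu\bar\lambda)^2}-12k>0 .\qquad∎$$

*Corollary 2.* Apply Theorem 2 with $\mathcal C=\mathcal N$, $\rho=N^{o(1)}$ and $m=N^{1-\delta/3}\ge\sqrt N$. Since $\mathbb E\,\mathcal E(x)\le k\lambda_k$,
$$\frac{\mathrm{MSE}_S}k\le2\Lambda\rho\,N^{2\delta/3}N^{-\delta}+\frac{2\Lambda\sqrt\rho}{\mathrm{SNR}}N^{-\delta/3}=N^{-\delta/3+o(1)} .$$
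The bound for full observation follows from (17) and $\mu\bar\lambda\le1$. ∎

## Appendix F. Proof of Proposition 1

(a) The rows of $H_S$ indexed by $S$ have norm $1$. Every other row is a probability vector on $|S|$ points, so its squared norm is at least $1/|S|$.

(b) Degrees lie between $a$ and $2a$. A unit flow spread uniformly over successive layers shows that every resistance is at most $C(1/a+b/a^2)$. Using the layer index as a test function gives $\lambda_2\le12a/b^2$. Together these imply $\kappa\asymp b/a$, so $\sqrt{\kappa N}\asymp b$.

Start a random walk at $y\notin S$ and stop it on reaching $S$. Call a layer *likely* if, with probability at least $1/4$, some step of the stopped walk lands in it. A step into a layer lands on a uniform vertex of that layer. So $h_s(y)\ge1/(4a)$ for every sample $s$ in a likely layer.

To reach an unlikely layer on the right of $y$, the walk must enter the nearest such layer. This has probability less than $1/4$. The same bound holds on the left, and for the layer of $y$ if it is unlikely. The walk therefore stops in a likely layer with probability at least $1/4$, and
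$$\sum_{s\in S}h_s(y)^2\ge\frac1{16a}.$$
This also holds for $y\in S$. Summing over the $ab$ vertices gives $\xi_2(S)\ge b/16$. ∎
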